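\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[textwidth=16cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\Mr}{\mathcal{M}_{\mathbf{r}}}
\newcommand{\Hr}{H_{\mathbf{r}}}
\newcommand{\RO}{R_{\Omega}}
\newcommand{\cls}{\mathscr{C}(\mu_0,r,\kappa)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
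\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{Riemannian Conjugate Gradient Descent with Hard Thresholding
Initialization Can Need $n^{5/2}$ Entries for Cosine-Transform Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We study the completion of an $n\times n\times n$ tensor of known
cosine-transformed multi-rank from $m$ entries, sampled uniformly with
replacement, by the Riemannian conjugate gradient method of Song, Wang and Ng.
We construct an incoherent tensor of tubal rank two and condition number one on
which the method, initialized by hard thresholding and run in exact arithmetic,
fails with high probability whenever $Cn^{2}\log^{3}n\le m\le cn^{5/2}$. The
initial guess is accurate, but the first iteration discards a singular component
and no later iteration restores it. The exponent $5/2$ is sharp:
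$O(n^{5/2}\log n)$ entries suffice for each tensor with bounded tubal rank,
incoherence and condition number. For the same tensors, $O(n^{2}\log^{2}n)$
entries suffice if the method is preceded by gradient steps on disjoint groups of
samples. Sample splitting therefore lowers the worst-case sample size of this
method by a factor of $\sqrt n$, up to logarithms.

\vspace{2mm}\noindent\textbf{Keywords:} tensor completion, manifold, conjugate
gradient descent method, lower bound, sample splitting

\vspace{2mm}\noindent\textbf{AMS Subject Classifications 2010:} 15A69, 15A83, 90C26

\section{Introduction}

This paper asks how many entries a Riemannian method needs in order to complete a
third-order tensor whose rank is known. Let $\X\in\mathbb{R}^{n\times n\times n}$
be observed at a list $\Omega$ of $m$ positions, drawn independently and
uniformly, and let $\RO$ multiply each entry of a tensor by the number of times
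that it was drawn. We consider the model
\begin{equation}\label{model}
\min_{\Z}~\tfrac12\ip{\Z-\X}{\RO(\Z-\X)}\quad\text{s.t.}\quad\rank_t(\Z)=\mathbf r .
\end{equation}
The transformed multi-rank $\rank_t$ lists the ranks of the frontal slices after
the discrete cosine transform (DCT) has been applied to every tube. It comes from
the tensor singular value decomposition of Kilmer and Martin \cite{KM}, in the
form given by Kernfeld et al.\ \cite{KKA}. For convex relaxations of such ranks,
Zhang and Aeron \cite{ZA} and Song et al.\ \cite{SNZ} gave sampling bounds of
order $n^2$ up to logarithms. Wu \cite{Wu} analysed a scaled gradient method with
an explicit projection step.

Song, Wang and Ng \cite{SWN} solved \eqref{model} by conjugate gradient descent
on the manifold of fixed multi-rank, following the matrix method of Wei et al.\
\cite{WCCL}. They considered two initializations. One step of hard thresholding
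gave a bound of order $n^{5/2}$. A resampling scheme, which splits $\Omega$ into
groups and uses each group once, gave a bound of order $n^{2}$. More precisely,
Theorems 4.5 and 4.10 of \cite{SWN} contain the requirements
\begin{equation}\label{old}
m\gtrsim\mu_1r\kappa\,n^{5/2}\log^{3/2}n\qquad\text{and}\qquad
m\gtrsim\mu_1^2r^2\kappa^6\,n^{2}\log^2n ,
\end{equation}
respectively. Here $r$ is the tubal rank, $\kappa$ is the condition number, and
$\mu_1$ is the parameter in the joint incoherence condition
$\|\X\|_\infty\le\mu_1\sqrt{r/n^3}\,\|\X\|$.

In related problems, a gap of this kind has turned out to come from the proof
alone. By leave-one-out arguments, Ma et al.\ \cite{MWCC} and Ding and Chen
\cite{DC} showed that gradient and projected gradient methods for matrix
completion need no sample splitting. Wang, Chen and Wei \cite{WCW} showed the
same for Riemannian gradient descent, both for matrices and for tensors of low
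Tucker rank. On the negative side, Cai, Lu and You \cite{CLY} proved that the
spectral initial guess for matrix completion can need an extra factor $\kappa^2$
in the sample size in order to be accurate. That obstruction disappears when
$\kappa$ is bounded. One would therefore expect that the exponent $5/2$ can be
lowered to $2$ for well-conditioned tensors.

\subsection{The Contribution}

We show that it cannot. Consider $n\times n\times n$ tensors for which $r$,
$\kappa$ and the parameter $\mu_0$ in the tensor incoherence conditions of
\cite{SWN} are bounded. The multi-rank is known, the arithmetic is exact, and
$m\le n^3$. Each of the following statements holds with probability
$1-O(n^{-2})$.
\begin{enumerate}
\item There is an explicit tensor with $r=2$, $\kappa=1$ and $\mu_0=5/2$ such
that, for any given $m$ with $Cn^2\log^3n\le m\le cn^{5/2}$, the iterates started
from hard thresholding satisfy $\|\X_l-\X\|\ge\|\X\|$ in the spectral norm for
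\emph{all} $l\ge1$ (Theorem \ref{thm:lower}). This is the main result.
\item For each tensor in the class, the same method converges linearly if
$m\ge Cn^{5/2}\log n$ (Theorem \ref{thm:upper}).
\item For each tensor in the class, the method with resampled initialization
converges linearly if $m\ge Cn^2\log^2n$. With only three groups of samples,
$m\ge Cn^{7/3}\log n$ is enough (Theorem \ref{thm:resample}).
\end{enumerate}
The first two statements determine the worst-case sample size of the method up to
one factor of $\log n$. The first and third show that sample splitting gives a
polynomial gain. We know of no earlier separation of this kind for a perfectly
conditioned completion problem.

The two upper bounds do not follow from \eqref{old}, because $\mu_1$ hides a
power of $n$. If $\X$ has multi-rank $(r_k)$, then
\[
\sigma_{\min}^2(\X)\sum_kr_k\le\|\X\|_F^2\le n^3\|\X\|_\infty^2\le\mu_1^2r\|\X\|^2,
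\qquad\text{so}\qquad\mu_1^2r\kappa^2\ge\sum_kr_k .
\]
Within our class, $\mu_1$ can thus be bounded only if the number of nonzero
transformed slices is bounded, and our lower bound does not concern that case.
When all the slices are nonzero, both requirements in \eqref{old} are at least
$n^3$. Our upper bounds make no assumption on $\mu_1$.

The failure has a simple cause. The first gradient is computed from the samples
that produced the initial guess, so it is biased. Terms of this type are
familiar: they are the diagonal terms in the Neumann series of Cand\`es and Recht
\cite{CR}, and they are analogous to the Onsager correction in message passing
\cite{DMM}. In matrix completion they are negligible. For the DCT, however, the
identity $2\cos^2\theta=1+\cos2\theta$ lets every pair of frequencies $(k,2k)$
send part of the bias to frequency zero. We arrange that order $n$ such pairs add
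up to a matrix of rank two and of norm about $n^{5/2}/m$. This matrix displaces a
true singular component in the truncation step.

The paper is arranged as follows. Section 2 fixes the notation and collects
perturbation bounds on the manifold. Section 3 states the algorithm and proves
its local convergence. Section 4 proves the three results above, and Section 5
concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}

\subsection{Tensors and t$_c$-SVD}

All tensors are real and of size $n\times n\times n$, and $n$ is large. In a
position $\omega=(i,j,t)$, the indices $i,j$ run over $1,\dots,n$ and $t$ runs
over $0,\dots,n-1$. We write $\ten E_\omega$ for the standard basis tensors,
$e_i$ for the standard basis vectors and $\circ$ for the entrywise product. The
orthogonal DCT matrix is
\[
\Phi_{0t}=\frac1{\sqrt n},\qquad
\Phi_{kt}=\sqrt{\frac2n}\,\cos\frac{\pi k(2t+1)}{2n}\quad(1\le k\le n-1),
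\]
and the $k$-th transformed slice of $\A$ is $\A[k]=\sum_t\Phi_{kt}\A(:,:,t)$.

The t$_c$-product, which we denote by juxtaposition, is given by
$(\A\B)[k]=\A[k]\B[k]$. The transpose, the identity tensor $\I$ and the
t$_c$-SVD are also defined slice by slice \cite{KKA}. Since $\Phi$ is orthogonal,
$\ip{\A}{\B}=\sum_k\ip{\A[k]}{\B[k]}$. Besides the Frobenius norm and the
entrywise maximum norm $\|\cdot\|_\infty$, we use
\[
\|\A\|=\max_k\|\A[k]\|,\qquad
\|\A\|_{2,\infty}=\max_i\|\A(i,:,:)\|_F,\qquad
\|\A\|_\diamond=\max\{\|\A\|,\|\A\|_{2,\infty},\|\A^T\|_{2,\infty}\}.
\]
The norm of a linear operator on tensors, with respect to the Frobenius norm, is
written $\|\cdot\|_{\rm op}$. We have
\begin{equation}\label{prod}
\|\A\B\|_{2,\infty}\le\|\A\|_{2,\infty}\|\B\|,\qquad
|(\A\B)_{ijt}|\le\sqrt{2/n}\;\|\A(i,:,:)\|_F\,\|\B(:,j,:)\|_F .
\end{equation}
The second bound follows from $(\A\B)_{ijt}=\sum_k\Phi_{kt}\,e_i^T\A[k]\B[k]e_j$
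and the Cauchy--Schwarz inequality.

\subsection{Tensor Transformed Multi-rank}

The multi-rank of $\X$ is $\mathbf r=(r_0,\dots,r_{n-1})$ with
$r_k=\rank\X[k]$, and its tubal rank is $\max_kr_k$. Let $\sigma_{\min}(\X)$ be
the smallest nonzero singular value among all the $\X[k]$. The condition number
is $\|\X\|/\sigma_{\min}(\X)$.

For a tensor $\Z$, let $\Pi_\Z$ and $\Pi'_\Z$ be the tensors whose $k$-th
transformed slices are the orthogonal projectors onto the column space and the
row space of $\Z[k]$. For the unknown tensor $\X$ we write $\Pi$ and $\Pi'$.

\begin{definition}
The class $\cls$ consists of the nonzero tensors $\X$ of tubal rank at most $r$
and condition number at most $\kappa$ such that
\begin{equation}\label{inc}
\|\Pi\|_{2,\infty}^2=\max_i\sum_k\|\Pi[k]e_i\|^2\le\mu_0r,\qquad
\|\Pi'\|_{2,\infty}^2=\max_j\sum_k\|\Pi'[k]e_j\|^2\le\mu_0r .
\end{equation}
\end{definition}

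The inequalities \eqref{inc} are the tensor incoherence conditions of \cite{SWN}
for $n_1=n_2=n_3=n$. From now on $\X\in\cls$. The algorithms commute with
scaling, so we normalize $\sigma_{\min}(\X)=1$. The positive constants $C$
(large) and $c$ (small), and those implied by $\lesssim$ and $O(\cdot)$, depend
only on $\mu_0,r,\kappa$ and may change from line to line. Every estimate below
has a transposed version, which we use without restating it.

\subsection{Manifolds}

The tensors of multi-rank $\mathbf r$ form a manifold $\Mr$ \cite{SWN}. The
orthogonal projection onto its tangent space at $\Z$ is
\begin{equation}\label{tangent}
P_\Z\B=\B-(\I-\Pi_\Z)\B(\I-\Pi'_\Z)=\B\Pi'_\Z+\Pi_\Z\B(\I-\Pi'_\Z).
\end{equation}
We use the same formula if a slice of $\Z$ has smaller rank. The retraction
$\Hr$ truncates the SVD of the $k$-th transformed slice to $r_k$ terms, with any
fixed rule for ties.

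The \emph{leverage tensor} $\ten L$ of $\X$ has the entries
$\ten L_\omega=\|P_\X\ten E_\omega\|_F^2$. Since
$\ten E_{ijt}[k]=\Phi_{kt}e_ie_j^T$,
\begin{equation}\label{lev}
\ten L_{ijt}=\sum_k\Phi_{kt}^2\,\Lambda_k(i,j)\le\frac{4\mu_0r}{n},\qquad
\Lambda_k(i,j)=1-\big(1-\|\Pi[k]e_i\|^2\big)\big(1-\|\Pi'[k]e_j\|^2\big).
\end{equation}

The next lemma collects perturbation bounds of a standard kind; compare
\cite{WCCL,SWN}.

\begin{lemma}\label{lem:pert}
Let $\Z\in\Mr$ and $\F=\Z-\X$, and assume that $\|\F\|\le1/2$.

\noindent(i) We have $\|\Pi_\Z-\Pi\|\le\|\F\|$,
$\|\Pi_\Z-\Pi\|_F\le\sqrt2\|\F\|_F$ and
$\|\Pi_\Z-\Pi\|_{2,\infty}\lesssim\|\F\|_\diamond$.

\noindent(ii) For every $\B$,
\begin{align}
(P_\Z-P_\X)\B&=(\Pi_\Z-\Pi)\B(\I-\Pi')+(\I-\Pi_\Z)\B(\Pi'_\Z-\Pi'),\label{id1}\\
(I-P_\Z)\F&=-(\Pi_\Z-\Pi)\F(\I-\Pi'_\Z),\label{id2}\\
\F&=(\Pi_\Z-\Pi)\Z+\Pi\F.\label{id3}
\end{align}

\noindent(iii) If $\|\K\|\le1/4$, then $\Z=\Hr(\X+\K)$ satisfies the assumptions
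of the lemma, and
\[
\|\F\|\le2\|\K\|,\qquad
\|\F\|_{2,\infty}\lesssim\|\K\Pi'_\Z\|_{2,\infty}+\|\K\|,\qquad
\|\F-P_\X\K\|\le8\|\K\|^2 .
\]
In particular, $\|\F\|_\diamond\lesssim\|\K\|_\diamond$.
\end{lemma}

\section{The Convergence Analysis}

\subsection{Sampling with Replacement}

Let $\chi_\omega$ be the number of occurrences of $\omega$ in $\Omega$. We always
assume $m\le n^3$, and we put
\[
p=\frac m{n^3},\qquad d=pn=\frac m{n^2},\qquad\epsilon=\sqrt{\frac{\log n}d},\qquad
D=p^{-1}\RO-I,\qquad\|\A\|_\Omega^2=p^{-1}\ip{\A}{\RO\A}.
\]
Thus $d$ is the mean number of samples in a tube, and $\epsilon\le c$ is
equivalent to $m\ge Cn^2\log n$. ``With high probability'' means with probability
$1-O(n^{-2})$.

In the \emph{Poisson model}, the $\chi_\omega$ are independent Poisson variables
of mean $p$. Conditioning on $\sum_\omega\chi_\omega=m$ gives sampling with
replacement, and this event has probability at least $1/(e\sqrt m)$. Hence an
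event that fails with probability $O(n^{-9})$ in the Poisson model fails with
probability $O(n^{-7})$ under sampling with replacement.

\begin{lemma}\label{lem:conc}
Let $\epsilon\le c$. Fix tensors $\A,\B$ and indices $i,j$, and put
\[
\psi(\A)=\max\{\|\A\|_{2,\infty},\|\A^T\|_{2,\infty},\sqrt n\|\A\|_\infty\}.
\]
In the Poisson model, each of the following holds with probability
$1-O(n^{-10})$.

\noindent(i) Every tube contains at most $2d$ samples, and
$\|P_\X DP_\X\|_{\rm op}\lesssim\epsilon$.

\noindent(ii) $\|D\A\|\lesssim\epsilon\,\psi(\A)$.

\noindent(iii) $\|((D\A)\B)(i,:,:)\|_F\lesssim\epsilon\,\psi(\A)\|\B\|_{2,\infty}$.

\noindent(iv) $\|\A\Y\|_\Omega\lesssim(\|\A\|+\epsilon\|\A\|_{2,\infty})\|\Y\|_F$
for all $\Y$ supported on the lateral slice $(:,j,:)$.

\noindent The event in (iii) involves only the counts in the horizontal slice
$(i,:,:)$, and the event in (iv) only those in the lateral slice $(:,j,:)$.
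\end{lemma}

Note that $\psi(\X)\lesssim1$, by \eqref{prod} and $\X=\Pi\X=\X\Pi'$. Moreover,
if every tube contains at most $2d$ samples, then squaring \eqref{prod} and
summing over $\Omega$ gives
\begin{equation}\label{prodO}
\|\A\B\|_\Omega\le2\|\A\|_F\|\B\|_F\qquad\text{for all }\A,\B .
\end{equation}

\subsection{The Algorithm}

Algorithm \ref{alg} is the restarted method of \cite{SWN}, with the restarting
parameters $0.1$ and $1$ used there. It stops if $\Q_l=0$.

\begin{algorithm}[h]
\caption{Tensor Riemannian Conjugate Gradient Descent \cite{SWN}}\label{alg}
\textbf{Initialization:} $\X_0\in\Mr$ and $\Q_{-1}=0$.\\
\textbf{for} $l=0,1,\dots$ \textbf{do}\\
1: $\G_l=P_{\X_l}\RO(\X-\X_l)$ and $\widetilde\Q_l=P_{\X_l}\Q_{l-1}$;\\
2: $\beta_l=-\ip{\G_l}{\RO\widetilde\Q_l}/\ip{\widetilde\Q_l}{\RO\widetilde\Q_l}$
if $|\ip{\G_l}{\widetilde\Q_l}|\le0.1\|\G_l\|_F\|\widetilde\Q_l\|_F$ and
$0<\|\G_l\|_F\le\|\widetilde\Q_l\|_F$, and $\beta_l=0$ otherwise;\\
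3: $\Q_l=\G_l+\beta_l\widetilde\Q_l$;\\
4: $\alpha_l=\ip{\G_l}{\Q_l}/\ip{\Q_l}{\RO\Q_l}$;\\
5: $\W_l=\X_l+\alpha_l\Q_l$ and $\X_{l+1}=\Hr(\W_l)$.\\
\textbf{end for}
\end{algorithm}

The hard thresholding guess is not close to $\X$ in the Frobenius norm, so we
analyse one step under a weaker condition.

\begin{definition}
A tensor $\Z\in\Mr$ is $\eta$-regular if $\|\Z-\X\|\le\eta$ and, for all $\B$,
\[
\|(\Pi_\Z-\Pi)\B\|_\Omega\le\eta\|\B\|_F,\qquad
\|\B(\Pi'_\Z-\Pi')\|_\Omega\le\eta\|\B\|_F .
\]
\end{definition}

\begin{lemma}\label{lem:step}
Let $\eta\le c$. Assume that $\|P_\X DP_\X\|_{\rm op}\le\eta$ and that
$\X_l\ne\X$ is $\eta$-regular. Then, whatever $\Q_{l-1}$ is, step $l$ of
Algorithm \ref{alg} is well defined and
\[
\|\X_{l+1}-\X\|_F\le(0.2+C\eta)\|\X_l-\X\|_F .
\]
If $\beta_l=0$, then $\|\X_{l+1}-\X\|_F\le C\eta\|\X_l-\X\|_F$ and
$|p\alpha_l-1|\le C\eta$. The constants in this lemma are absolute.
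\end{lemma}

This gives local convergence in a ball of constant radius. The radius in
\cite[Theorem 3.7]{SWN} is of order $\sqrt p/\log n$.

\begin{theorem}\label{thm:local}
There is an absolute constant $\eta_*\in(0,1/4]$ with the following property. Let
$\X\in\cls$ and $Cn^2\log n\le m\le n^3$. With high probability, simultaneously
for all $\Q_{l-1}$ and all $\X_l\in\Mr$ with
$0<\|\X_l-\X\|_F\le\eta_*\sigma_{\min}(\X)$, we have $\X_{l+1}\in\Mr$ and
\[
\|\X_{l+1}-\X\|_F\le\tfrac14\|\X_l-\X\|_F .
\]
\end{theorem}

\begin{proof}
Assume the event in Lemma \ref{lem:conc}(i), with $m$ large enough that
$\|P_\X DP_\X\|_{\rm op}\le3\eta_*$. By \eqref{prodO} and Lemma
\ref{lem:pert}(i), $\X_l$ is $3\eta_*$-regular. Lemma \ref{lem:step} gives the
inequality if $\eta_*$ is small. Then $\|\X_{l+1}-\X\|<1$, so
$\X_{l+1}\in\Mr$ by Weyl's inequality.
\end{proof}

\section{The Initialization}

\subsection{Hard Thresholding: The Upper Bound}

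In this subsection and the next, the initial guess is
\begin{equation}\label{init}
\X_0=\Hr(p^{-1}\RO\X)=\Hr(\X+D\X).
\end{equation}
It depends on $\Omega$. The following lemma handles this dependence by the
leave-one-out technique of \cite{AFWZ,MWCC,DC}, applied to whole horizontal and
lateral slices.

\begin{lemma}\label{lem:loo}
Let $\epsilon\le c$. With high probability, $\|D\X\|\lesssim\epsilon$,
$\|\X_0-\X\|_\diamond\lesssim\epsilon$, and $\X_0$ is $C\epsilon$-regular.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\X\in\cls$ and $Cn^{5/2}\log n\le m\le n^3$. With high probability, the
iterates of Algorithm \ref{alg} started from \eqref{init} satisfy
\[
\|\X_l-\X\|_F\le4^{-l}\sigma_{\min}(\X)\qquad(l\ge1),
\]
and the algorithm stops only if it reaches $\X$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:loo} gives
$\|\X_0-\X\|_F\le\sqrt n\|\X_0-\X\|_{2,\infty}\lesssim\epsilon\sqrt n$. Since
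$\beta_0=0$, Lemmas \ref{lem:conc}(i), \ref{lem:step} and \ref{lem:loo} give
\begin{equation}\label{first}
\|\X_1-\X\|_F\lesssim\epsilon\|\X_0-\X\|_F\lesssim\epsilon^2\sqrt n=\frac{n^{5/2}\log n}{m}.
\end{equation}
Hence $\|\X_1-\X\|_F\le\eta_*$ when $C$ is large. Then $\X_1\in\Mr$, and Theorem
\ref{thm:local} applies to all later steps.
\end{proof}

\subsection{Hard Thresholding: The Lower Bound}

We now construct a tensor for which the error allowed by \eqref{first} is
attained, up to the logarithm, in a single transformed slice. All constants in
this subsection are absolute.

Let $n\ge128$ and $h=2\lfloor n/32\rfloor$, so that $3n/64\le h\le n/16$. Put
\[
I_1=\{1,\dots,h\},\qquad I_2=\{h+1,\dots,2h\},\qquad I_3=\{2h+1,\dots,14h\},
\]
and define five orthonormal vectors by
\begin{gather*}
u=\frac1{\sqrt h}\sum_{i\in I_1}e_i,\qquad
w=\frac1{\sqrt h}\sum_{i\in I_1}(-1)^ie_i,\qquad
v=\frac1{\sqrt h}\sum_{i\in I_2}e_i,\\
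g_1=\frac1{\sqrt{12h}}\sum_{i\in I_3}e_i,\qquad
g_2=\frac1{\sqrt{12h}}\sum_{i\in I_3}(-1)^ie_i .
\end{gather*}
For $i\in I_1$, let $a_i=2i-1$ and $b_i=2h+2i-1$. The $4h$ frequencies
$a_i,b_i,2a_i,2b_i$ are distinct and lie in $[1,n/2)$. Set
\[
A_{a_i}=e_iu^T,\qquad A_{2a_i}=(-1)^ie_iu^T,\qquad
A_{b_i}=ue_i^T,\qquad A_{2b_i}=(-1)^iue_i^T,
\]
and $A_k=0$ for all other $k\ge1$. Let $\iota(x)$ be the element of $I_3$ that is
congruent to $x$ modulo $12h$. The tensor is defined by
\begin{equation}\label{example}
\X[0]=uu^T+vv^T,\qquad
\X[k]=A_k+\sum_{s=1}^{2-\rank A_k}e_{\iota(2k+s)}\,g_s^T\quad(1\le k\le n-1).
\end{equation}

By \emph{block $q$} of a matrix we mean the matrix obtained by setting its
entries outside $I_q\times I_q$ to zero. Every $\X[k]$ is the sum of its three
blocks, and we call such matrices and tensors block diagonal. Block 1 generates
the bias. Block 2 holds the component $vv^T$ that will be lost. Block 3 serves
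only to give all slices the same rank.

\begin{lemma}\label{lem:example}
The tensor \eqref{example} has multi-rank $(2,\dots,2)$, and all its nonzero
singular values equal $1$. It belongs to $\mathscr C(5/2,2,1)$ and satisfies
$\|\X\|_\infty\le33/n$. Moreover, block 1 of $p^{-1}(\ten L\circ\X)[0]$ is within
$10/d$ in the Frobenius norm of
\[
\tau\,(wu^T+uw^T),\qquad\text{where}\quad
\tau=\frac{\sqrt{h/2}}{d}\ge0.15\,\frac{n^{5/2}}m .
\]
\end{lemma}

The root mean square of the entries of $\X$ is $\sqrt2/n$, so no entry is more
than a constant times that size. The next lemma shows that $p^{-1}\ten L\circ\X$
is the main term of the first gradient in the directions $u$ and $w$.

\begin{lemma}\label{lem:bias}
Let $\X$ be the tensor \eqref{example}, let $\epsilon\le c$, and let $G$ be block
1 of $(p^{-1}\RO(\X_0-\X))[0]$. With high probability,
$\|G\|\lesssim\epsilon+\epsilon^2\sqrt n$ and
\[
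\big|x^TGy-\tau\,x^T(wu^T+uw^T)y\big|\le\frac{\tau}{100}+C(\epsilon+\epsilon^3\sqrt n)
\qquad\text{for }x,y\in\{u,w\}.
\]
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\X$ be
the tensor \eqref{example}, and let
\[
C_0\,n^2\log^3n\le m\le c_0\,n^{5/2}.
\]
Run Algorithm \ref{alg} in exact arithmetic from \eqref{init}, with the true
multi-rank. Then, with probability $1-O(n^{-2})$,
\[
\|\X_0-\X\|\lesssim\sqrt{\frac{n^2\log n}m},\qquad\|\X_1-\X\|\ge\frac{n^{5/2}}{30\,m},
\]
and every iterate $\X_l$ with $l\ge1$ vanishes on all tubes $(i,j,:)$ with
$i,j\in I_2$. In particular,
\[
\|\X_l-\X\|\ge\|\X\|=1\qquad\text{for all }l\ge1 .
\]
The conclusions remain true if $\alpha_0$ is replaced by any number that is at
least $1/(2p)$, and $\alpha_l,\beta_l$ $(l\ge1)$ by arbitrary real numbers.
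\end{theorem}

\begin{proof}
Assume the events in Lemmas \ref{lem:conc}(i), \ref{lem:loo} and \ref{lem:bias}.
The bound on $\|\X_0-\X\|$ is part of Lemma \ref{lem:loo}. We have
$\epsilon\log n\le C_0^{-1/2}$,
$\epsilon^3\sqrt n\lesssim\tau\,\epsilon\log n$ and $\tau\ge0.15/c_0$. We may
therefore choose $C_0$ and $c_0$ so that
\begin{equation}\label{small}
\|D\X\|\le\tfrac14,\qquad\tau\ge100,\qquad C(\epsilon+\epsilon^3\sqrt n)\le\tau/100
\end{equation}
for the constant of Lemma \ref{lem:bias} and for each of the finitely many
constants $C$ below.

Put $\F=\X_0-\X$ and $\lambda=p\alpha_0$. Lemma \ref{lem:bias} shows that
$G\ne0$, so $\F\ne0$. By Lemma \ref{lem:step}, the stepsize of the algorithm
satisfies $\lambda\ge1/2$. We use nothing else about $\lambda$. We have
\begin{equation}\label{W0}
\W_0=\X_0-\lambda P_{\X_0}(p^{-1}\RO\F).
\end{equation}

\emph{Step 1: the block structure.} Both $\RO$ and the DCT act within tubes, so
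$\X+D\X$ is block diagonal. Apply Weyl's inequality to each block of
$(\X+D\X)[k]$. The number of its singular values that are at least $3/4$ equals
the rank of the same block of $\X[k]$, and the others are at most $1/4$. Hence
$\X_0$ is block diagonal, and each block of $\X_0[k]$ has the same rank as the
corresponding block of $\X[k]$.

It follows that $\Pi_{\X_0}$, $\Pi'_{\X_0}$, $\Q_0$ and $\W_0$ are block diagonal
and that \eqref{W0} can be evaluated block by block. By \eqref{tangent}, a block
that vanishes in $\X_0[k]$ also vanishes in $\W_0[k]$. This applies to block 3
for $k=0$, and to block 2 for every $k\ge1$.

\emph{Step 2: block 1 of $\W_0[0]$ has two large singular values.} Call this
block $M$. Let $M_0$, $\Pi_1$ and $\Pi_1'$ be block 1 of $\X_0[0]$,
$\Pi_{\X_0}[0]$ and $\Pi'_{\X_0}[0]$, respectively. Then
\[
M=M_0-\lambda\big(G-(I-\Pi_1)G(I-\Pi'_1)\big).
\]
Here $\Pi_1$ and $\Pi'_1$ have rank one and $M_0=\Pi_1M_0$, so $\rank M\le2$. Also
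$\|M_0\|\le2$.

By Lemma \ref{lem:pert}(i), $\Pi_1$ and $\Pi_1'$ are within $C\epsilon$ of $uu^T$
in the spectral norm. Replacing them by $uu^T$ changes $M$ by at most
$C\lambda\epsilon\|G\|\lesssim\lambda(\epsilon+\epsilon^3\sqrt n)$. Let
$B=(u~~w)\in\mathbb R^{n\times2}$. Then
\[
B^T\big(G-(I-uu^T)G(I-uu^T)\big)B=
\begin{pmatrix}u^TGu&u^TGw\\w^TGu&0\end{pmatrix}.
\]
Lemma \ref{lem:bias} and \eqref{small} now give
\[
\left\|B^TMB+\lambda\tau\begin{pmatrix}0&1\\1&0\end{pmatrix}\right\|
\le2+\lambda\Big(\frac{3\tau}{100}+C(\epsilon+\epsilon^3\sqrt n)\Big)\le\frac{\lambda\tau}2 .
\]
Therefore $\sigma_2(M)\ge\sigma_2(B^TMB)\ge\lambda\tau/2$.

\emph{Step 3: block 2 is discarded.} For $i,j\in I_2$, the only nonzero
transformed coefficient of the tube $\F(i,j,:)$ is at frequency zero. The tube is
thus constant, and
\[
(p^{-1}\RO\F)[0]_{ij}=\frac{\sum_t\chi_{ijt}}{d}\,\F[0]_{ij}.
\]
So block 2 of $(p^{-1}\RO\F)[0]$ has Frobenius norm at most
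$2\|\F[0]\|_F\le4\|\F\|\lesssim\epsilon$. By \eqref{W0}, block 2 of $\W_0[0]$ has
spectral norm at most $2+C\lambda\epsilon<\lambda\tau/2$. The truncation of
$\W_0[0]$ to rank two is therefore $\X_1[0]=M$. Since $uu^T$ has rank one,
\[
\|\X_1-\X\|\ge\|M-uu^T\|\ge\sigma_2(M)\ge\frac\tau4\ge\frac{n^{5/2}}{30\,m}.
\]

\emph{Step 4: block 2 never returns.} Let $S$ be the space of tensors that vanish
on every tube $(i,j,:)$ with exactly one of $i,j$ in $I_2$. Let $S_0\subset S$
consist of those that also vanish when both $i,j\in I_2$. These spaces have three
properties.
\begin{itemize}
\item[(a)] $\X\in S$, and $\RO$ maps $S$ into $S$.
\item[(b)] If $\Z\in S_0$, then $P_\Z$ maps $S$ into $S_0$. Indeed,
$\Pi_\Z,\Pi'_\Z\in S_0$, and the product of an element of $S_0$ and an element of
$S$, in either order, lies in $S_0$.
\item[(c)] $\Hr$ maps $S_0$ into $S_0$, however ties are broken. Indeed, the row
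and column spaces of a truncated SVD lie in those of the original matrix.
\end{itemize}
Steps 1 and 3 show that $\X_1\in S_0$ and $\Q_0\in S$. Suppose that $\X_l\in S_0$
and $\Q_{l-1}\in S$. Then $\G_l,\widetilde\Q_l\in S_0$ by (a) and (b). Hence
$\Q_l,\W_l\in S_0$ for all values of $\alpha_l$ and $\beta_l$, and
$\X_{l+1}\in S_0$ by (c). By induction, $\X_l\in S_0$ for all $l\ge1$. Finally,
$\|\X_l-\X\|\ge v^T(\X-\X_l)[0]\,v=1$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} also covers Riemannian gradient descent with the stepsize
$1/p$, and conjugate gradient descent with any other restarting rule. The failure
is not visible in the Frobenius error of the first step, which decreases by
\eqref{first}. The lost component is one of $2n$, so the relative Frobenius error
of the later iterates is at least $(2n)^{-1/2}$.
\end{remark}

\begin{remark}
The construction uses two features of the setting of \cite{SWN}. First,
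\eqref{inc} constrains only a sum over frequencies, which permits slices such as
$e_iu^T$. Second, the entries of $\Phi$ do not all have the same modulus. For the
Fourier transform, $\ten L_{ijt}$ does not depend on $t$. Each transformed slice
of $p^{-1}\ten L\circ\X$ is then an entrywise multiple of the same slice of $\X$
and has Frobenius norm $O(1/d)$, so this mechanism does not occur.
\end{remark}

\subsection{Resampling}

Take $L+1$ disjoint groups $\Omega_0,\dots,\Omega_L$ of
$\hat m=\lfloor m/(L+1)\rfloor$ consecutive draws from $\Omega$, and put
$\hat p=\hat m/n^3$. Define
\begin{equation}\label{resample}
\Z_0=\Hr(\hat p^{-1}R_{\Omega_0}\X),\qquad
\Z_{l+1}=\Hr\big(\Z_l+\hat p^{-1}P_{\Z_l}R_{\Omega_{l+1}}(\X-\Z_l)\big)\quad(0\le l<L).
\end{equation}
This is the resampled initialization of \cite{WCCL,SWN} with the trimming step
omitted. It differs from the gradient iteration covered by Theorem
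\ref{thm:lower} only in its use of fresh samples. As in the matrix analyses
\cite{Chen,CLY}, we control the spectral, row, column and entrywise errors
together.

\begin{theorem}\label{thm:resample}
Let $\X\in\cls$, $1\le L\le\log n$ and
\[
C(L+1)\,n^{2+1/(L+1)}\log n\le m\le n^3 .
\]
Run Algorithm \ref{alg} on all of $\Omega$, starting from $\X_0=\Z_L$. With high
probability, $\|\X_l-\X\|_F\le4^{-l}\sigma_{\min}(\X)$ for all $l\ge0$, and the
algorithm stops only if it reaches $\X$. In particular, $m\ge Cn^{7/3}\log n$
suffices for $L=2$, and $m\ge Cn^2\log^2n$ suffices for $L=\lfloor\log n\rfloor$.
\end{theorem}

\begin{proof}
Let $\hat\epsilon=\sqrt{n^2\log n/\hat m}$ and $\eta_l=\|\Z_l-\X\|_\diamond$. By
Lemma \ref{lem:loo}, with high probability $\Z_0\in\Mr$ and
$\eta_0\lesssim\hat\epsilon$.

Condition on $\Omega_0,\dots,\Omega_l$, and suppose that $\Z=\Z_l\in\Mr$ and
$\eta_l\le c$. Put $\F=\Z-\X$ and $\N=(\hat p^{-1}R_{\Omega_{l+1}}-I)\F$. Then
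\[
\Z_{l+1}=\Hr(\X+\K),\qquad\K=(I-P_\Z)\F-P_\Z\N .
\]
By Lemma \ref{lem:pert}(i), $\|\Pi_\Z-\Pi\|_\diamond$ and
$\|\Pi'_\Z-\Pi'\|_\diamond$ are $O(\eta_l)$. Hence \eqref{id2} and its transposed
version give $\|(I-P_\Z)\F\|_\diamond\lesssim\eta_l^2$, while \eqref{id3} and
\eqref{prod} give $\psi(\F)\lesssim\eta_l$.

The group $\Omega_{l+1}$ is independent of $\Z$. By Lemma \ref{lem:conc}(ii) and
(iii), with probability $1-O(n^{-7})$,
\[
\|\N\|+\|\N\Pi'_\Z\|_{2,\infty}+\|\N^T\Pi_\Z\|_{2,\infty}\lesssim\hat\epsilon\,\eta_l .
\]
By \eqref{tangent},
$\|P_\Z\N\|_{2,\infty}\le\|\N\Pi'_\Z\|_{2,\infty}+\|\Pi_\Z\|_{2,\infty}\|\N\|$
and $\|P_\Z\N\|\le2\|\N\|$. Together with the transposed bound, this gives
$\|P_\Z\N\|_\diamond\lesssim\hat\epsilon\,\eta_l$. Lemma \ref{lem:pert}(iii) now
shows that $\Z_{l+1}\in\Mr$ and
$\eta_{l+1}\lesssim(\hat\epsilon+\eta_l)\eta_l$.

By induction, $\eta_l\le(C_1\hat\epsilon)^{l+1}$ for $l\le L$ with high
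probability, where $C_1$ does not depend on $L$. The assumption on $m$ gives
$C_1\hat\epsilon\le\eta_*n^{-1/(2L+2)}$ when $C$ is large. Hence
$\|\Z_L-\X\|_F\le\sqrt n\,\eta_L\le\eta_*$. The event in Theorem \ref{thm:local}
is uniform over starting points, so it applies although $\Z_L$ depends on
$\Omega$.
\end{proof}

\section{Conclusion}

For $n\times n\times n$ tensors with bounded tubal rank, incoherence and
condition number under the DCT, the worst-case number of entries needed by
Riemannian conjugate gradient descent with hard thresholding initialization lies
between $cn^{5/2}$ and $Cn^{5/2}\log n$. Resampling reduces it to
$O(n^2\log^2n)$.

The lower bound concerns this family of algorithms, not the completion problem
itself. Its last step uses an exact zero pattern, and we make no claim about
randomly perturbed iterations, other retractions or typical tensors. We have not
decided whether the factor $\log n$ in Theorem \ref{thm:upper} can be removed.

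\section{Appendix}

\subsection{Proof of Lemma \ref{lem:pert}}

Pseudoinverses are taken slice by slice. We have $\|\X^+\|=1$ and $\|\Z^+\|\le2$.

(i) Orthogonal projectors $P,Q$ of equal rank satisfy $\|P-Q\|=\|(I-P)Q\|$ and
$\|P-Q\|_F=\sqrt2\|(I-P)Q\|_F$. The first two bounds follow from
$(\I-\Pi_\Z)\Pi=-(\I-\Pi_\Z)\F\X^+$. For the third, write
\[
\Pi_\Z-\Pi=(\I-\Pi)\Pi_\Z+\Pi(\Pi_\Z-\Pi)=\F\Z^+-\Pi\F\Z^++\Pi(\Pi_\Z-\Pi).
\]
By \eqref{prod}, its $\|\cdot\|_{2,\infty}$ norm is at most
$2\|\F\|_{2,\infty}+3\|\Pi\|_{2,\infty}\|\F\|$.

(ii) Identities \eqref{id1} and \eqref{id3} follow by expansion. For
\eqref{id2}, start from $(I-P_\Z)\F=-(\I-\Pi_\Z)\X(\I-\Pi'_\Z)$. Then use
$(\I-\Pi_\Z)\X=-(\Pi_\Z-\Pi)\X$ and $\X(\I-\Pi'_\Z)=-\F(\I-\Pi'_\Z)$.

(iii) Weyl's inequality gives $\Z\in\Mr$ and $\|\X+\K-\Z\|\le\|\K\|$, so
$\|\F\|\le2\|\K\|$. Since $\Z=(\X+\K)\Pi'_\Z$,
\[
\F=\K\Pi'_\Z-\X(\I-\Pi'_\Z)=\K\Pi'_\Z+\Pi\F(\I-\Pi'_\Z),
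\]
which gives the second bound. Finally, $P_\Z(\X+\K)=\Z$, so $P_\Z\F=P_\Z\K$ and
\[
\F-P_\X\K=(I-P_\Z)\F+(P_\Z-P_\X)\K .
\]
By (i), \eqref{id1} and \eqref{id2}, the spectral norm of this tensor is at most
$\|\F\|^2+2\|\F\|\|\K\|\le8\|\K\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} states the following.
Let $Y_s$ be independent centred $d_1\times d_2$ matrices with $\|Y_s\|\le K$,
and let $\|\sum\E Y_sY_s^T\|$ and $\|\sum\E Y_s^TY_s\|$ be at most $V$. Then
\[
\mathbb P\Big(\Big\|\sum_sY_s\Big\|>x\Big)\le(d_1+d_2)\exp\Big(\frac{-x^2/2}{V+Kx/3}\Big).
\]
A Poisson variable of mean $p$ is the limit in law of sums of $N$ independent
Bernoulli variables of mean $p/N$, so the inequality extends to Poisson weights.
Thus, let $T_\omega$ be fixed matrices with at most $n^3$ rows and columns,
$\|T_\omega\|\le K$, and
$p\max\{\|\sum T_\omega T_\omega^T\|,\|\sum T_\omega^TT_\omega\|\}\le V$. With
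probability $1-O(n^{-10})$,
\begin{equation}\label{bern}
\Big\|\sum_\omega(\chi_\omega-p)T_\omega\Big\|\lesssim\sqrt{V\log n}+K\log n .
\end{equation}

(i) The count in a tube is Poisson with mean $d$, and it exceeds $2d$ with
probability at most $e^{-d/3}$. A union bound gives the first claim. For the
second, apply \eqref{bern} to the operators
$T_\omega=p^{-1}\ip{P_\X\ten E_\omega}{\cdot\,}P_\X\ten E_\omega$. By
\eqref{lev}, we can take $K=V=4\mu_0r/d$.

(ii) For $\omega=(i',j',t)$, let $T_\omega$ be the block diagonal matrix with the
blocks $p^{-1}\A_\omega\Phi_{kt}e_{i'}e_{j'}^T$, $0\le k<n$. The matrices
$T_\omega T_\omega^T$ and $T_\omega^TT_\omega$ are diagonal. Since
$\Phi_{kt}^2\le2/n$, we can take $K=\sqrt2\,\psi(\A)/d$ and $V=2\psi(\A)^2/d$.

(iii) For $\omega$ in the $i$-th horizontal slice, let $T_\omega$ be
$p^{-1}\A_\omega\ten E_\omega\B$, regarded as a column vector. Since
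$\|\ten E_\omega\B\|_F^2\le(2/n)\|\B\|_{2,\infty}^2$, we can take
$K=\sqrt2\,\psi(\A)\|\B\|_{2,\infty}/d$ and
$V=2\psi(\A)^2\|\B\|_{2,\infty}^2/d$.

(iv) Define vectors in $\mathbb R^{n^2}$ by $y=(\Y[k]e_j)_k$ and
$\phi_{i't}=(\Phi_{kt}\A[k]^Te_{i'})_k$. Then $\|y\|=\|\Y\|_F$ and
\[
\|\A\Y\|_\Omega^2=y^T\Big(p^{-1}\sum_{i',t}\chi_{i'jt}\,\phi_{i't}\phi_{i't}^T\Big)y .
\]
By the orthogonality of $\Phi$, the mean of the matrix in parentheses is block
diagonal with the blocks $\A[k]^T\A[k]$, so it has norm $\|\A\|^2$. Also
$\|\phi_{i't}\|^2\le(2/n)\|\A\|_{2,\infty}^2$. Apply \eqref{bern} with
$K=2\|\A\|_{2,\infty}^2/d$ and $V=K\|\A\|^2$. The matrix then has norm at most
$\|\A\|^2+C\epsilon\|\A\|\|\A\|_{2,\infty}+C\epsilon^2\|\A\|^2_{2,\infty}$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

Write $P=P_{\X_l}$ and $\F=\X_l-\X$. By \eqref{id1}, Lemma \ref{lem:pert}(i) and
regularity, both $\|(P-P_\X)\B\|_F$ and $\|(P-P_\X)\B\|_\Omega$ are at most
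$2\eta\|\B\|_F$. The assumption on $P_\X DP_\X$ gives
$|\,\|P_\X\B\|_\Omega-\|P_\X\B\|_F|\le\eta\|\B\|_F$. Therefore
\begin{equation}\label{rip}
\big|\,\|\B\|_\Omega-\|\B\|_F\big|\le5\eta\|\B\|_F\quad\text{whenever }P\B=\B,
\qquad\text{and so}\quad\|PDP\|_{\rm op}\le C\eta .
\end{equation}
In the same way, \eqref{id2} shows that $\|(I-P)\F\|_F$ and $\|(I-P)\F\|_\Omega$
are at most $\eta\|\F\|_F$.

Put $\ten H=p^{-1}\G_l=-p^{-1}P\RO\F$. Then
\[
\ten H+\F=(I-P)\F-PDP\F-p^{-1}P\RO(I-P)\F .
\]
By the Cauchy--Schwarz inequality and \eqref{rip}, the last term has Frobenius
norm at most $(1+5\eta)\|(I-P)\F\|_\Omega$. Hence
\begin{equation}\label{grad}
\|\ten H+\F\|_F\le C\eta\|\F\|_F .
\end{equation}
In particular, $\ten H\ne0$.

Let $\theta=0$ if $\beta_l=0$, and $\theta=0.1$ otherwise. In the second case,
\[
p^{-1}\beta_l=-\frac{\ip{\ten H}{\widetilde\Q_l}+\ip{\ten H}{PDP\widetilde\Q_l}}
{\|\widetilde\Q_l\|_\Omega^2}.
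\]
In both cases, the restarting rule and \eqref{rip} give
$\|p^{-1}\Q_l-\ten H\|_F\le(\theta+C\eta)\|\ten H\|_F$. Thus $\Q_l\neq0$, and the
denominators in the algorithm are positive by \eqref{rip}.

Let $\ten H'$ be the orthogonal projection of $\ten H$ onto the line spanned by
$\Q_l$. It is at least as close to $\ten H$ as $p^{-1}\Q_l$ is. Moreover,
\[
\alpha_l\Q_l=\frac{\|\Q_l\|_F^2}{\|\Q_l\|_\Omega^2}\,\ten H',
\]
where the fraction is $1+O(\eta)$ and equals $p\alpha_l$ if $\beta_l=0$. With
\eqref{grad}, we obtain
$\|\W_l-\X\|_F=\|\F+\alpha_l\Q_l\|_F\le(\theta+C\eta)\|\F\|_F$. The
Eckart--Young theorem gives $\|\X_{l+1}-\W_l\|_F\le\|\X-\W_l\|_F$, so
$\|\X_{l+1}-\X\|_F\le2\|\W_l-\X\|_F$. \qed

\subsection{Proof of Lemma \ref{lem:loo}}

We use the following case of Wedin's theorem \cite{Wedin}; see also
\cite[Theorem V.4.1]{SS}. Let $Y$ and $\widetilde Y$ be square matrices that both
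satisfy $\sigma_q\ge3/4$ and $\sigma_{q+1}\le1/4$. Let $P,P'$ and
$\widetilde P,\widetilde P'$ be the projectors onto their leading $q$ left and
right singular vectors. Then
\begin{equation}\label{wedin}
\|P-\widetilde P\|_F^2+\|P'-\widetilde P'\|_F^2
\le8\big(\|(Y-\widetilde Y)\widetilde P'\|_F^2+\|\widetilde P(Y-\widetilde Y)\|_F^2\big).
\end{equation}

We work in the Poisson model and invoke Lemma \ref{lem:conc} only $O(n)$ times,
so the conclusion transfers to sampling with replacement. Put $\N=D\X$. By Lemma
\ref{lem:conc}(i) and (ii), we may assume that \eqref{prodO} holds and that
$\|\N\|\le C\epsilon\le1/4$.

Let $\N_i$ and $\N^j$ be obtained from $\N$ by setting the $i$-th horizontal
slice and the $j$-th lateral slice to zero, respectively. Their spectral norms
are at most $\|\N\|$. The $2n$ tensors
\[
\Y_i=\Hr(\X+\N_i),\qquad\Y^j=\Hr(\X+\N^j)
\]
are each independent of the counts in the removed slice. Write
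$\Pi_0=\Pi_{\X_0}$ and $\Pi'_0=\Pi'_{\X_0}$, and define
\begin{gather*}
\delta=\max_{\Y}\big(\|\Pi_0-\Pi_\Y\|_F+\|\Pi'_0-\Pi'_\Y\|_F\big),\\
\rho=\|\Pi_0-\Pi\|_{2,\infty}+\|\Pi'_0-\Pi'\|_{2,\infty},\qquad
\Gamma=1+\delta+\rho ,
\end{gather*}
where $\Y$ ranges over these $2n$ tensors. For each such $\Y$, the triangle
inequality gives $\|\Pi_\Y\|_{2,\infty},\|\Pi'_\Y\|_{2,\infty}\lesssim\Gamma$.

Apply Lemma \ref{lem:conc}(iii) conditionally on the counts outside the $i$-th
horizontal slice. For every $i$, it gives
\[
\gamma_i:=\|(\N\Pi'_{\Y_i})(i,:,:)\|_F\lesssim\epsilon\|\Pi'_{\Y_i}\|_{2,\infty}\lesssim\epsilon\Gamma .
\]
Next apply \eqref{wedin} to $(\X+\N)[k]$ and $(\X+\N_i)[k]$, whose difference is
$e_ie_i^T\N[k]$. Slices with $r_k=0$ contribute nothing. Summing over $k$ gives
\[
\|\Pi_0-\Pi_{\Y_i}\|_F+\|\Pi'_0-\Pi'_{\Y_i}\|_F
\lesssim\gamma_i+\|\N\|\,\|\Pi_{\Y_i}\|_{2,\infty}\lesssim\epsilon\Gamma .
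\]
The transposed argument applies to $\Y^j$. Hence $\delta\lesssim\epsilon\Gamma$.

We also have
$\|\N\Pi'_0\|_{2,\infty}\le\max_i\gamma_i+\|\N\|\delta\lesssim\epsilon\Gamma$.
Lemma \ref{lem:pert}(iii) and its transposed version give
$\|\X_0-\X\|_\diamond\lesssim\epsilon\Gamma$, and then Lemma \ref{lem:pert}(i)
gives $\rho\lesssim\epsilon\Gamma$. Thus $\Gamma\le1+C\epsilon\Gamma$, and so
$\Gamma\le2$ for small $\epsilon$. We conclude that
\[
\delta\lesssim\epsilon,\qquad\|\X_0-\X\|_\diamond\lesssim\epsilon .
\]

It remains to prove regularity. Write $\B=\sum_j\B_j$, where $\B_j$ is supported
on the $j$-th lateral slice. Left multiplication preserves this support. The
tensor $\Pi_{\Y^j}-\Pi$ has spectral norm $O(\epsilon)$ and
$\|\cdot\|_{2,\infty}$ norm $O(1)$, and it is independent of the counts in that
slice. By Lemma \ref{lem:conc}(iv) and \eqref{prodO}, for all $j$ and all $\B$,
\[
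\|(\Pi_0-\Pi)\B_j\|_\Omega
\le\|(\Pi_{\Y^j}-\Pi)\B_j\|_\Omega+2\delta\|\B_j\|_F\lesssim\epsilon\|\B_j\|_F .
\]
Squaring and summing over $j$ gives
$\|(\Pi_0-\Pi)\B\|_\Omega\lesssim\epsilon\|\B\|_F$. The other inequality in the
definition of regularity is its transposed version. \qed

\subsection{Proof of Lemma \ref{lem:example}}

Each $\X[k]$ has the form $x_1y_1^T+x_2y_2^T$, where $x_1,x_2$ are orthonormal
and so are $y_1,y_2$. This proves the claims on the multi-rank and the singular
values.

For $i\in I_1$, we have $\sum_k\|\Pi[k]e_i\|^2=2+(2h+1)/h\le5$. For $i\in I_2$,
the sum is $1/h$. The same values hold for $\Pi'$. The integers $2k+s$ in
\eqref{example} are distinct and lie in $[1,2n]$, and $12h\ge n/2$. So each index
of $I_3$ occurs as $\iota(2k+s)$ at most four times. On $I_3$, the sum is
therefore at most $4$ for $\Pi$, and at most $2n/(12h)\le4$ for $\Pi'$. Hence
\eqref{inc} holds with $\mu_0r=5$.

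Each tube has at most five nonzero transformed coefficients, each of modulus at
most $h^{-1/2}$. Thus $\|\X\|_\infty\le5\sqrt{2/(nh)}\le33/n$.

Now let $i,j\in I_1$. Then $\Lambda_k(i,j)=0$ for $k\ge n/2$. We have
$\Phi_{0t}^2=1/n$, and the double angle formula gives
\[
\Phi_{kt}^2=\frac1n+\frac{\Phi_{2k,t}}{\sqrt{2n}}\qquad(1\le k<n/2).
\]
Substitute this and \eqref{lev} into
$(\ten L\circ\X)[0]_{ij}=n^{-1/2}\sum_t\ten L_{ijt}\X_{ijt}$, and use
$p^{-1}=n/d$. The result is
\[
p^{-1}(\ten L\circ\X)[0]_{ij}
=\frac1d\Big(\sum_k\Lambda_k(i,j)\Big)u_iu_j
+\frac1{\sqrt2\,d}\sum_{1\le k<n/2}\Lambda_k(i,j)\,(A_{2k})_{ij}.
\]
Since $0\le\sum_k\Lambda_k(i,j)\le10$, the first term defines a matrix of
Frobenius norm at most $10/d$.

In the second term, $A_{2k}\ne0$ only if $k=a_q$ or $k=b_q$ for some $q\in I_1$.
The matrix $A_{2a_q}$ is supported on row $q$, and $\Lambda_{a_q}$ equals $1$ on
that row because $\Pi[a_q]e_q=e_q$. Likewise, $A_{2b_q}$ is supported on column
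$q$, where $\Lambda_{b_q}$ equals $1$. The second term therefore defines the
matrix
\[
\frac1{\sqrt2\,d}\sum_{q\in I_1}(-1)^q(e_qu^T+ue_q^T)=\tau\,(wu^T+uw^T).
\]
Finally, $\tau\ge\sqrt{3/128}\,\sqrt n/d\ge0.15\,n^{5/2}/m$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

Put $\F=\X_0-\X$. We have $p^{-1}\RO\F=\F+D\F$, and
$\|\F\|_\diamond\lesssim\epsilon$ with high probability by Lemma \ref{lem:loo}.
It thus suffices to estimate $(D\F)[0]$.

\emph{A uniform bound.} We adapt an argument for matrices from \cite{BJ,CL}. Let
$\ten J$ be the tensor whose entries all equal $n^{-1/2}$. Then
$\psi(\ten J)=\sqrt n$, so $\|D\ten J\|\lesssim\epsilon\sqrt n$ with high
probability by Lemma \ref{lem:conc}(ii). For every $\A$, Parseval's identity in
each tube gives
\[
(D\A)[0]_{ij}=\sum_t(D\ten J)_{ijt}\A_{ijt}=\sum_k(D\ten J)[k]_{ij}\,\A[k]_{ij}.
\]
By the duality between the spectral norm and the nuclear norm $\|\cdot\|_*$, we
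have, simultaneously for all $\A$, $x$ and $y$,
\begin{equation}\label{unif}
|x^T(D\A)[0]\,y|\lesssim\epsilon\sqrt n\,\sum_k\|\diag(x)\A[k]\diag(y)\|_* .
\end{equation}

If $\A=\B\ten C$ and $x,y$ are unit vectors, the sum in \eqref{unif} is at most
\[
\sum_k\|\diag(x)\B[k]\|_F\,\|\ten C[k]\diag(y)\|_F\le\|\B\|_{2,\infty}\|\ten C^T\|_{2,\infty}.
\]
Apply this to the two products in \eqref{id3} with $\Z=\X_0$. By Lemmas
\ref{lem:pert}(i) and \ref{lem:loo}, each gives a sum of size $O(\epsilon)$.
Hence $\|(D\F)[0]\|\lesssim\epsilon^2\sqrt n$, which proves the bound on $\|G\|$.

\emph{Linearization.} From now on $x,y\in\{u,w\}$, so
$\|x\|_\infty=\|y\|_\infty=h^{-1/2}$. Consider
$\A=\F-P_\X D\X=\X_0-P_\X(\X+D\X)$. Each of its transformed slices has rank at
most $6$, and $\|\A\|\lesssim\epsilon^2$ by Lemma \ref{lem:pert}(iii). The sum in
\eqref{unif} is therefore $O(n\epsilon^2/h)=O(\epsilon^2)$. Let $\Y$ be the
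tensor with $\Y[0]=xy^T$ and $\Y[k]=0$ for $k\ge1$. Since $D$ is self-adjoint, we
obtain, with high probability,
\begin{equation}\label{lin}
|x^TGy-\Theta|\lesssim\epsilon+\epsilon^3\sqrt n,\qquad
\text{where}\quad\Theta=\ip{P_\X D\Y}{D\X}.
\end{equation}

\emph{The mean of $\Theta$.} We compute the moments of $\Theta$ without
conditioning, directly for the independent uniform draws
$\omega_1,\dots,\omega_m$. Write $D\X=\sum_s\xi_s$ and $D\Y=\sum_s\zeta_s$, where
\[
\xi_s=p^{-1}\X_{\omega_s}\ten E_{\omega_s}-\X/m,\qquad
\zeta_s=p^{-1}\Y_{\omega_s}\ten E_{\omega_s}-\Y/m
\]
are centred. Then $\Theta=\sum_{s,s'}z_{ss'}$ with
$z_{ss'}=\ip{P_\X\zeta_s}{\xi_{s'}}$. Only the terms with $s=s'$ contribute to
the mean, so
\[
\E\Theta=m\,\E z_{11}=p^{-1}\ip{\Y}{\ten L\circ\X}-\ip{\Y}{\X}/m .
\]
By Lemma \ref{lem:example} and $|\ip{\Y}{\X}|\le1$,
\begin{equation}\label{mean}
|\E\Theta-\tau\,x^T(wu^T+uw^T)y|\le10/d+1/m\lesssim\epsilon .
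\end{equation}

\emph{The variance of $\Theta$.} We have $\|\X\|_\infty\lesssim n^{-1}$,
$\|\Y\|_\infty\lesssim n^{-3/2}$ and $\ten L_\omega\lesssim n^{-1}$. Hence
\[
\|P_\X\xi_s\|_F\lesssim\frac1{d\sqrt n},\qquad\|P_\X\zeta_s\|_F\lesssim\frac1{dn},
\]
and, for every fixed $\B$,
\[
\E\ip{\B}{\xi_s}^2\le p^{-2}n^{-3}\|\X\|_\infty^2\|\B\|_F^2\lesssim\frac{\|\B\|_F^2}{d^2n^3}.
\]
It follows that $\E z_{11}^2\lesssim d^{-4}n^{-3}$ and
$\E z_{12}^2\lesssim d^{-4}n^{-5}$.

The terms $z_{ss}$ are independent. For $s\ne s'$, the term $z_{ss'}$ has mean
zero with respect to each of $\omega_s$ and $\omega_{s'}$ separately, so it is
uncorrelated with every term other than itself and $z_{s's}$. Since $m=dn^2$,
\[
\operatorname{Var}\Theta\le m\,\E z_{11}^2+2m^2\,\E z_{12}^2
\lesssim\frac1{d^2n}\lesssim\frac{\tau^2}{n^2}.
\]
By Chebyshev's inequality, $|\Theta-\E\Theta|\le\tau/100$ with probability
$1-O(n^{-2})$. Combining this with \eqref{lin} and \eqref{mean}, for the four
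choices of $(x,y)$, proves the lemma. \qed

\end{document}
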